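# Exact Production Planning with Remanufacturing in Expected Polynomial Time under Perturbed Demands and Setup Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Production planning with remanufacturing, disposal, and concave costs is NP-hard. We show that it can be solved exactly in expected polynomial time when the nonzero demands and the setup costs carry continuous random perturbations of inverse-polynomial relative size. Each cost is a setup charge plus an arbitrary time-dependent concave function of bounded slope. Each return quantity may be zero, perturbed, or arbitrary above an inverse-polynomial threshold, and returns may be correlated with demand. Rounding with a feasibility tolerance does not work here, since an exponentially small violation of material balance can save a whole setup. We instead prove a stability theorem for spanning-tree flows that holds on every network, and combine it with a dynamic program whose running time is nearly linear in the number of inventory levels. For fixed-charge flows on networks of bounded treewidth, the same perturbation model yields an exact polynomial-time algorithm that succeeds with high probability.

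**Keywords:** production planning; remanufacturing; concave-cost flows; smoothed analysis

## 1. INTRODUCTION

A manufacturer must meet known demands for one product over $T$ periods, and receives known quantities of used items along the way. A used item can be stored, discarded, or remanufactured. Remanufactured and newly produced items are interchangeable. Every activity has a concave cost, shortages are forbidden, and both stocks are empty at the beginning and at the end. This is the concave-cost production and remanufacturing planning problem (CPRP) of Yang, Golany, and Yu [23].

Those authors proved that CPRP is NP-hard even with stationary costs, strengthening a result in [10], and gave a pseudopolynomial algorithm. They also described the extreme plans as spanning trees built from local flow patterns. Because there are exponentially many such trees, they settled for a heuristic that searches a polynomial subfamily, and tested it on random data. We ask whether that sacrifice is necessary when the data contain some randomness.

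Later work has reinforced the worst-case picture. Van den Heuvel [22] and Retel Helmrich et al. [15] proved further versions NP-hard. Arulselvan, Akartunalı, and van den Heuvel [4] excluded a fully polynomial approximation scheme for lot-sizing with remanufacturing. The known exact polynomial algorithms need special structure, such as abundant returns [16] or a joint setup with stationary costs [20]. Ahmed et al. [3] classified concave-cost flows on grids according to the positions of the sources and sinks.

We use the smoothed analysis of Spielman and Teng [19], in which an arbitrary instance is slightly perturbed at random. The closest earlier results are due to Beier and Vöcking [5] and Röglin and Vöcking [18]. They convert pseudopolynomial algorithms for binary and integer linear programs into smoothed polynomial ones, when the objective or some inequality constraints are perturbed. Their method rests on a *loser gap*: a solution that is cheaper than the optimum is likely to be noticeably infeasible. CPRP has nonlinear costs, continuous variables, and $2T$ balance equations, and we show that it has no such gap. Smoothed analyses of flow algorithms, such as [7], concern linear costs. We know of no earlier smoothed polynomial bound for CPRP.

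Our main result, Theorem 3, is an algorithm that finds an optimal plan with probability one in expected time $O(T^{15}\phi^3)$. Here $\phi$ bounds the densities of the perturbed demands and setup costs. Quantities, setup costs, and marginal costs are scaled to magnitude at most one, and unperturbed returns are zero or at least $1/\phi$. If the costs are not perturbed, the method finds a plan within an additive $\varepsilon$ of the optimum in expected time $O(T^{13}\phi^2/\varepsilon)$. The exponents are large, and we make no claim of practical speed.

The proof has two main parts. First, we relax the signs of the flows while insisting that the plan pay for a connected tree. The expected effect of this relaxation is linear in its size, with a polynomial coefficient, on every network. The reason is that the exponentially many trees can all be repaired by moving the data in only $O(n^2)$ directions, where $n$ is the number of nodes. Second, the trees of the CPRP network split into blocks that communicate through a single number. The rounded problem can therefore be solved in time nearly linear in the number of inventory levels. The cost of each further digit of precision is then offset by the probability of needing it. This last accounting device is known for binary programs; see [17, Theorem 19].

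Section 2 gives the model. Section 3 explains the role of each kind of perturbation. Section 4 proves the stability theorem, and Section 5 develops the algorithm. Section 6 treats other networks, and Section 7 concludes.

## 2. THE FORMULATION AND THE PERTURBATION MODEL

For period $t=1,\dots,T$ we use the notation of [23]:

- $B_t\ge0$ and $D_t\ge0$: the returns and the demand;
- $x_t$, $z_t$, $v_t$: the quantities produced, remanufactured, and discarded;
- $u_t$, $y_t$: the closing stocks of used and of new items, with $u_0=y_0=u_T=y_T=0$.

A *plan* is a nonnegative solution of

$$u_t-u_{t-1}+v_t+z_t=B_t,\qquad x_t+z_t+y_{t-1}-y_t=D_t\qquad(t=1,\dots,T).\tag{1}$$

Plans are flows in a network with a root $O$, nodes $I_t$ of supply $B_t$, and nodes $J_t$ of supply $-D_t$. We name each arc after its variable. The *setup arcs* are $x_t=(O,J_t)$, $z_t=(I_t,J_t)$, and $v_t=(I_t,O)$. The *inventory arcs* are $u_t=(I_t,I_{t+1})$ and $y_t=(J_t,J_{t+1})$. There is no directed cycle.

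More generally, consider a network with a root $O$, $n$ other nodes, and a set $\mathcal A$ of $m$ arcs. A flow is a vector $f\ge0$ with net outflow $b_i$ at each node $i\ne O$. An arc $a$ costs nothing if $f_a=0$, and costs $K_a+g_a(f_a)$ otherwise. We minimize the total cost. For CPRP, $n=2T$ and $m=5T-2$. We write $b(S)=\sum_{i\in S}b_i$.

The network and the functions $g_a$ are fixed, while the data $(b,K)$ are random. Let $\phi\ge1$.

**(A1) Costs.** We have $0\le K_a\le1$. Each $g_a$ is concave, with $g_a(0)=0$ and $|g_a(s)-g_a(s')|\le|s-s'|$. If $a$ lies on a directed cycle, then $g_a$ is nondecreasing.

**(A2) Quantities.** We have $|b_i|\le1$. Each node $i\ne O$ is designated as a *transit* node, with $b_i=0$; a *source*, with $b_i\ge1/\phi$; or a *noisy* node. Given all other data, the supplies of any one or two noisy nodes have a conditional joint density, and the supremum of that density has expectation at most $\phi$.

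**(A3) Setup costs.** For each arc $a$ in a designated set $\mathcal A_0$, the conditional density of $K_a$ given all other data is at most $\phi$.

When slopes are bounded, the bounds of one are a choice of units. In CPRP the functions $g_a$ may decrease, so salvage revenue is allowed. Every nonzero demand must be noisy, but the returns need not be random.

The basic example takes arbitrary data and replaces each noisy supply, and each $K_a$ with $a\in\mathcal A_0$, by an independent uniform draw from a nearby interval of length $\sigma$. Then $\phi=\sigma^{-2}$ suffices for the density conditions.

Correlation between returns and demand, a topic raised at the end of [23], is also allowed. For example, let the demands be independent. Given the demands, let the returns be independent, with the law of $B_t$ depending only on the demand a fixed number of periods earlier. If all these densities are at most $\phi_0$ and the costs are drawn independently of the quantities, then (A2) holds with $\phi=\phi_0^4$. Indeed, any two quantities occur in at most four factors of the joint density.

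As in [3], an arithmetic operation, a comparison, or an evaluation of $g_a$ counts as one step. Corollary 1 treats data of finite length.

## 3. COMPLEXITY UNDER PARTIAL PERTURBATION

The following variation on the reduction in [23] shows why we perturb both quantities and costs, and why a feasibility tolerance is unsafe.

**PROPOSITION 1:** The following statements hold for CPRP with $\phi$ polynomial in $T$. In (a) and (c), $\mathcal A_0$ is the set of setup arcs.

(a) If (A1)–(A3) hold except that one demand is an arbitrary fixed number, then finding an optimal plan is NP-hard.

(b) Let $\gamma_0,\dots,\gamma_N\in[0,1]$, where $\gamma_0$ is independent of the other numbers and has polynomially bounded density. Minimizing $|\pm\gamma_0\pm\dots\pm\gamma_N|$ reduces to solving two instances that satisfy (A1) and (A2).

(c) There are instances satisfying (A1)–(A3) in which, with probability one, changing one demand by at most $2^{-(T-1)/2}$ lowers the optimal cost by $\Omega(1/T)$.

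**PROOF:** Take $\alpha_1,\dots,\alpha_N\ge0$ with sum below one, and $\beta\in[0,1)$. Let $T=2N+1$. The first $2N$ periods have no demand. Their returns are $1+\alpha_1,\dots,1+\alpha_N$, followed by $N$ lots of size one. The last period has no returns and has demand $N+\beta$. Divide all quantities by $N+1$.

Put $\kappa=1/(8N)$. The remanufacturing and disposal setups are independent and uniform on $[\kappa,\kappa+\kappa/(4N)]$. The production setups are independent and uniform on $[1/2,1]$. Storing used items has fixed cost one, and all other costs vanish.

If some subset of the $\alpha_i$ sums to $\beta$, then every lot can be wholly remanufactured or wholly discarded, at total cost at most $(2N+\frac12)\kappa$. Otherwise every plan produces, stores used items, or splits a lot, and so costs at least $(2N+1)\kappa$. This reduces SUBSET SUM to CPRP and proves (a).

For (c), let $\alpha_i=2^{-i}$ and let $\beta$ be uniform. Almost surely $\beta$ is not a subset sum, but it is always within $2^{-N}$ of one.

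For (b), fix the remanufacturing and disposal setups at $\kappa$. Give production in period $T$ no setup cost and unit cost $\kappa/2$. An optimal plan now selects the largest subset sum not exceeding $\beta$. Apply this with $\alpha_i=\gamma_i/(2N)$ and the two values $\beta=(\gamma_1+\dots+\gamma_N\pm\gamma_0)/(4N)$. If one value is negative, the partition problem is trivial. Otherwise the two answers give the largest nonpositive signed sum for each sign of $\gamma_0$, and the better of them is optimal. □

Part (b) includes random number partitioning. For Gaussian inputs, which fit the statement after taking absolute values, truncating, and scaling, the optimum is exponentially small with high probability [11]. Vafa and Vaikuntanathan [21] show that even the value $2^{-\log^{3+\varepsilon}N}$ cannot be reached in polynomial time, assuming subexponential worst-case hardness of lattice problems. This is evidence that noise in the quantities alone does not permit exact solution.

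## 4. THE STRUCTURE AND STABILITY OF OPTIMAL FLOWS

In this section the network is arbitrary.

### 4.1. Admissible Trees

An *admissible tree* is a set $F$ of arcs with two properties:

1. With directions ignored, $F$ is a tree containing $O$ and all non-transit nodes.
2. Every transit node on $F$ has both an entering and a leaving arc in $F$.

Let $f^F(b)$ be the unique solution of the balance equations that is supported on $F$. It may have negative entries. If deleting $a\in F$ separates the node set $S$ from $O$, then

$$f^F_a(b)=\begin{cases}b(S)&\text{if $a$ leaves $S$,}\\-b(S)&\text{if $a$ enters $S$.}\end{cases}\tag{2}$$

Extend $g_a$ by $g_a(s)=s$ for $s<0$. This preserves concavity and the slope bound. Define

$$C_F(b)=\sum_{a\in F}\bigl[K_a+g_a(f_a^F(b))\bigr].$$

By (2), $|C_F(b)|\le3n^2$ whenever $\sum_i|b_i|\le2n$.

Call $b$ *generic* if $b(S)\ne0$ for every set $S$ of nonroot nodes that contains a noisy node. Under (A2), $b$ is generic with probability one.

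**PROPOSITION 2:** Under (A1), a feasible instance has an optimal extreme flow. If $b$ is generic, the extreme flows are exactly the vectors $f^F(b)\ge0$ with $F$ admissible. Each of them is positive on all of $F$ and costs $C_F(b)$.

**PROOF:** Every flow is a convex combination of extreme flows plus a nonnegative circulation. Removing the circulation does not increase the cost, so concavity gives the first claim.

The extreme flows are those whose support is a forest. A component of the support that misses $O$ has total supply zero. By genericity it has no noisy node, and hence no source. A tree with all supplies zero carries no flow, so the component is a single transit node. Thus the support has property 1, and conservation gives property 2.

Conversely, let $F$ be admissible. Every set $S$ in (2) contains a leaf of $F$, which is not a transit node. So $S$ either contains a noisy node or has positive total supply. In both cases $f_a^F(b)\ne0$. □

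Put $M=5n^2$. For a family $\mathcal F$ of admissible trees and a real number $\lambda$, define

$$V_{\mathcal F}(b,\lambda)=\min\Bigl(\{M\}\cup\{C_F(b):F\in\mathcal F,\ f_a^F(b)\ge\lambda\text{ for all }a\in F\}\Bigr).\tag{3}$$

If $\mathcal F$ contains all admissible trees and $b$ is generic and feasible, then $V_{\mathcal F}(b,0)$ is the optimal cost. A negative $\lambda$ relaxes the problem, but the full tree must still be paid for. This excludes the spurious savings in Proposition 1(c).

### 4.2. The Stability Theorem

Call $O$ and the noisy nodes *terminals*. Let $e_i$ be the unit supply vector of node $i$, with $e_O=0$. Put

$$\mathcal D=\{e_i-e_j: i\ne j\text{ terminals}\},\qquad\theta=\frac1{n\phi}.$$

For $d=e_i-e_j$, the vector $f^F(d)$ sends one unit from $i$ to $j$ along the tree.

Let $F$ be admissible and $H\subseteq F$. We call $(F,H)$ *steerable* if for each $a\in F\setminus H$ there is a direction $d\in\mathcal D$ with

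$$f_a^F(d)=1,\qquad f_{a'}^F(d)\ge0\quad\text{for all }a'\in F\setminus H.\tag{4}$$

For each steerable pair and each such arc, fix one direction $d(F,H,a)$ satisfying (4). These choices do not depend on the data.

**PROPOSITION 3:** Let $b$ satisfy the bounds in (A2), and let $F$ be admissible with $f_a^F(b)>-\theta$ for all $a\in F$. If $H=\{a\in F:f_a^F(b)\ge\theta\}$, then $(F,H)$ is steerable.

**PROOF:** We first show that every source has a directed path in $H$ to a terminal. Let $R$ be the set of nodes reachable from the source in $H$. If $R$ has no terminal, then $b(R)\ge1/\phi=n\theta$. But $b(R)$ is the net outflow of $R$. At most $n$ arcs of $F$ contribute to it, and each contributes less than $\theta$. This is a contradiction.

Now take $a\in F\setminus H$. By property 2, we can extend $a$ forward and backward through transit nodes. This gives a directed path in $F$ from a node $k$ to a node $k'$, each of which is a source or a terminal. Start with the incidence vector of this path. If $k'$ is a source, add a directed $H$-path from $k'$ to a terminal. If $k$ is a source, subtract a directed $H$-path from $k$ to a terminal.

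The resulting vector is supported on $F$, equals one on $a$, and is nonnegative outside $H$. Its supply vector is $e_i-e_j$ for terminals $i$ and $j$. These terminals are distinct, because a tree supports no nonzero circulation. □

**THEOREM 1:** Assume (A1) and (A2). For every fixed family $\mathcal F$ of admissible trees and every $\delta>0$,

$$\mathbb E\bigl[V_{\mathcal F}(b,\delta)-V_{\mathcal F}(b,-\delta)\bigr]=O(n^5\phi^2\delta),\tag{5}$$

with an absolute constant. The bound also holds if the setup costs in $C_F$ are replaced by any functions of $K$ with values in $[0,1]$.

**PROOF:** The difference is at most $2M$, so we may assume $\delta\le\theta/4$.

*Step 1: one threshold for each direction.* Put $\rho=4M/\theta$. For a steerable pair define

$$C_{F,H}(b)=C_F(b)+\rho\max_{a\in H}\bigl(\theta-f_a^F(b)\bigr)^+,$$

where an empty maximum is zero. For $\mu\in\mathbb R^{\mathcal D}$, let $W(b,\mu)$ be the minimum of $M$ and the values $C_{F,H}(b)$ over steerable pairs with $F\in\mathcal F$ and

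$$f_a^F(b)\ge\mu_{d(F,H,a)}\quad\text{for all }a\in F\setminus H.\tag{6}$$

Proposition 3 turns each tree counted in $V_{\mathcal F}(b,-\delta)$ into a steerable pair with no penalty. Hence $W(b,-\delta\mathbf 1)\le V_{\mathcal F}(b,-\delta)$.

On the other hand, a pair with $C_{F,H}(b)<M$ has penalty below $2M$. Its flows on $H$ therefore exceed $\theta/2\ge\delta$. Hence $V_{\mathcal F}(b,\delta)\le W(b,\delta\mathbf 1)$. It suffices to bound $\mathbb E[W(b,\delta\mathbf 1)-W(b,-\delta\mathbf 1)]$.

*Step 2: raising one threshold.* Fix $d\in\mathcal D$. Let $\mu'$ be obtained from $\mu$ by increasing $\mu_d$ by $2\delta$. Say that a pair *uses* $d$ if $d(F,H,a)=d$ for some $a$. Define $U(b)$ and $U'(b)$ like $W(b,\mu)$ and $W(b,\mu')$, but only over pairs that use $d$. The constraints of all other pairs are unchanged, and $U'\ge U$. Therefore

$$0\le W(b,\mu')-W(b,\mu)\le U'(b)-U(b).\tag{7}$$

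Suppose a pair that uses $d$ satisfies (6) at $b-2\delta d$ with thresholds $\mu$. By (4), it satisfies (6) at $b$ with thresholds $\mu'$. No flow changes by more than $2\delta$, so its cost changes by at most $2\delta(n+\rho)$. Thus

$$U'(b)-U(b)\le U(b-2\delta d)-U(b)+2\delta(n+\rho).\tag{8}$$

*Step 3: integration.* Consider a line $b=b^0+sd$. The values of $s$ for which it lies in $[-1,1]^n$ form an interval of length at most two. When (8) is integrated over this interval, the two integrals of $U$ cancel outside a set of length at most $4\delta$. Since $|U|\le M$ at all points involved,

$$\int\bigl(U'-U\bigr)\,ds\le4\delta(M+n+\rho).\tag{9}$$

Condition on all data except the one or two noisy supplies that occur in $d$. If there is one, (9) bounds the integral over its range. If there are two, integrate also over their sum, which lies in $[-2,2]$; this change of variables has Jacobian one. The bound is uniform in the conditioning data. By (7) and (A2),

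$$\mathbb E[W(b,\mu')-W(b,\mu)]\le16\phi\delta(M+n+\rho)=O(n^3\phi^2\delta).$$

Raise the at most $n(n+1)$ thresholds from $-\delta$ to $\delta$ one at a time, and add these bounds. □

Summing over repair directions, rather than over trees, resembles the usual bound on the average sensitivity of a disjunctive normal form; see Boppana [6].

### 4.3. Identifying the Setups from Rounded Quantities

Let $h=2^{-j}$ for a positive integer $j$, and let $\delta=nh$. Round each $b_i$ down to a multiple of $h$ to obtain $\hat b$. For a family $\mathcal F$, put

$$\ell=V_{\mathcal F}(\hat b,-\delta)-n\delta,\qquad r=V_{\mathcal F}(\hat b,\delta)+n\delta.$$

By (2), rounding changes a tree flow by at most $\delta$ and a tree cost by at most $n\delta$. Consequently,

$$\ell\le V_{\mathcal F}(b,0)\le r,\qquad r-\ell\le V_{\mathcal F}(b,2\delta)-V_{\mathcal F}(b,-2\delta)+4n\delta.\tag{10}$$

Theorem 1 now gives

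$$\mathbb E[r-\ell]=O(n^6\phi^2h).\tag{11}$$

For $a\in\mathcal A_0$, let $\ell^0,r^0$ be these bounds for the admissible trees that avoid $a$. Let $\ell^1,r^1$ be the bounds for those that contain $a$, computed with $K_a$ replaced by zero. The *test at precision $h$* declares

$$a\text{ open if }K_a+r^1<\ell^0,\qquad a\text{ closed if }r^0<K_a+\ell^1.$$

The test *succeeds* if it decides every arc of $\mathcal A_0$.

**THEOREM 2:** Under (A1)–(A3), the test fails with probability $O(mn^6\phi^3h)$. If $b$ is generic and feasible, every optimal extreme flow uses all arcs declared open and none declared closed.

**PROOF:** Let $V^0$ and $V^1$ be the values (3) of the two families at $(b,0)$, with $K_a$ omitted from the second. By Proposition 2, the optimal cost is $\min\{V^0,K_a+V^1\}<M$. The declarations are therefore correct by (10).

Arc $a$ is undecided only if $K_a\in[\ell^0-r^1,\ r^0-\ell^1]$. As in the isolation lemma of Mulmuley, Vazirani, and Vazirani [13], this interval is determined by the data other than $K_a$. Its length is $(r^0-\ell^0)+(r^1-\ell^1)$. By (A3) and (11), it contains $K_a$ with probability $O(n^6\phi^3h)$. Sum over $a\in\mathcal A_0$. □

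## 5. THE EXPECTED POLYNOMIAL-TIME ALGORITHM

We return to CPRP. The failure probability in Theorem 2 is linear in $h$, so we need to perform the test in time nearly linear in $1/h$. A table indexed by both inventory levels is already too large.

### 5.1. Blocks and a One-Dimensional Recursion

Call $\tau$ a *break* of a tree if the tree contains at most one of $u_\tau$ and $y_\tau$. In particular, $0$ and $T$ are breaks. For $\tau<\tau'$, a *block* on the periods $\tau+1,\dots,\tau'$ consists of:

- all arcs $u_t,y_t$ with $\tau<t<\tau'$;
- at most two setup arcs of these periods;
- at most one of $u_\tau,y_\tau$, called the *left link*, and at most one of $u_{\tau'},y_{\tau'}$, called the *right link*.

Each link is marked "left" or "right" to indicate the side on which it leads toward $O$. There are $O(T^4)$ blocks.

The *local graph* of a block consists of $O$ and the arcs of the block. If the mark of a link points out of the block, its outer end is replaced by $O$. Otherwise that end remains a leaf. The block is *valid* if its local graph is a tree containing all non-transit nodes of its periods, and every transit node of those periods that lies on this tree has an entering and a leaving arc.

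A *chain* is a sequence of valid blocks that partitions the horizon, with adjacent blocks agreeing on their common link, or its absence, and on its mark.

**PROPOSITION 4:** The arc sets of chains are exactly the admissible trees.

**PROOF:** In a tree rooted at $O$, associate each other node with its parent arc. This is the association that defines the flow patterns in [23].

Cut an admissible tree at all its breaks, and mark the links toward $O$. Between consecutive breaks, the $I$-nodes are connected and so are the $J$-nodes. Three setup arcs would therefore close a cycle, so each piece is a block. Its local graph inherits the association of nodes with parent arcs, and following these arcs leads to $O$. Hence the local graph is a tree. The conditions on nodes are inherited as well.

Conversely, take a chain and root each local graph at $O$. An outward-marked link is the parent arc of its inner end. An inward-marked link is the parent arc of no node inside the block. Thus, in the union, each nonroot node that meets an arc has one parent arc, and each arc belongs to one node.

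Following parent arcs cannot cycle within a block. Nor can it return to a block it has left, since each break has at most one link, which is traversed only in its marked direction. It therefore reaches $O$, and the union is a tree. All arcs at a nonroot node lie in that node's block, so the tree is admissible. □

**PROPOSITION 5:** Let $\mathcal F$ consist of all admissible trees of the CPRP network, or of all those containing or avoiding a specified arc. Under (A1), the value $V_{\mathcal F}(\hat b,\lambda)$, and a minimizing tree if there is one, can be found in time $O(T^5h^{-1}(T+\log h^{-1}))$.

**PROOF:** Discard the blocks that conflict with the condition on the specified arc. All tree flows lie in $h\mathbb Z\cap[-n,n]$, a set of $L=O(T/h)$ values.

Fix a valid block. Let $p$ and $q$ be the flows on its left and right links, with zero for an absent link. For a set $S$ of nodes in its periods, put

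$$\eta(S)=\hat b(S)+p\cdot\mathbf 1(\text{the left link ends in }S)-q\cdot\mathbf 1(\text{the right link starts in }S).$$

The arcs of the block other than its links form a forest. The balance equations of the block are solvable exactly when $\eta(S)=0$ for each component $S$ of this forest that misses $O$. The flow on each forest arc is then $\pm\eta(S)$, where $S$ is a piece not containing $O$ that the arc cuts off.

Each $\eta(S)$ is a constant plus one of $0$, $p$, $-q$, and $p-q$. Charge the block for all its arcs except the left link. Charge $+\infty$ if a balance equation or a lower bound $\lambda$ is violated. The charge then has the form

$$\Phi(p)+\Psi(q)+\Theta(p-q),$$

where $\Theta$ is finite and concave on an interval and infinite elsewhere. The three functions can be tabulated in $O(TL)$ time.

For each break and each choice of marked link, keep a table $G(p)$ of the least cost of a partial chain that ends there with link flow $p$. Start from cost zero at break $0$. A block offers the next table the values

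$$\Psi(q)+\min_p\{G(p)+\Phi(p)+\Theta(p-q)\}.\tag{12}$$

By Proposition 4 and the uniqueness of tree flows, the entry at break $T$, truncated at $M$, is the required value.

It remains to evaluate (12) for all $q$. The pairs $(p,q)$ for which $\Theta(p-q)$ is finite form a diagonal band. Repeatedly quarter the squares that lie partly inside and partly outside the band. At each level, the squares that are split meet one of two diagonals and have total side length $O(L)$. The band is thus partitioned into squares of total side length $O(L\log L)$.

Within a square, delete the columns $p$ for which $G(p)+\Phi(p)$ is infinite, and reverse the order of the remaining columns. By concavity of $\Theta$, the resulting matrix is Monge. All row minima of a Monge matrix can be found in time linear in its number of rows plus columns [1]; this tool was applied to lot-sizing in [2]. Each block therefore takes $O(L(T+\log L))$ time. □

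### 5.2. From the Setups to the Plan

The test identifies the setups of an optimal plan. Choosing the quantities is still a concave minimization problem, but it now has few relevant states.

**PROPOSITION 6:** Suppose $b$ is generic and we are given the set $Z$ of setup arcs used by an optimal extreme plan. Then an optimal plan can be found in $O(T^7)$ time.

**PROOF:** Let $F$ be the unknown tree of that plan. A non-transit node $J_t$ has positive demand. If it meets no arc of $Z$, it is supplied through $y_{t-1}$, so $J_{t-1}$ also has positive inflow. Continuing in this way, the inventory path from $J_t$ back to the nearest $J$-node that meets $Z$ lies in $F$. Similarly, $F$ contains the inventory path from each non-transit $I_t$ forward to the nearest $I$-node that meets $Z$. Call the end of this possibly empty path the *anchor* of the node. The anchors and their paths are determined by $Z$.

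Let $e$ be a link of $F$, and let $S$ be the set that it separates from $O$. The set $S$ lies on one side of the break, and the periods it meets form an interval adjacent to the break. There are $T$ possible intervals. The interval, together with $Z$ and $e$, determines the non-transit members of $S$:

- An anchor that meets a production or disposal arc of $Z$ is outside $S$.
- Any other anchor meets an arc $z_t\in Z$. It belongs to $S$ exactly when $t$ lies in the interval.
- A non-transit node is on the same side as its anchor, unless its path contains $e$, in which case it is on the opposite side.

By (2), we can list at most $T$ candidate flows for each possible link. Run the chain recursion with the true supplies, with $\lambda=0$, and with link flows restricted to these lists. Direct evaluation takes $O(T^3)$ time for each of the $O(T^4)$ blocks. Every chain of finite cost gives a feasible plan, and the chain of $F$ is among those considered. □

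### 5.3. The Algorithm

**THEOREM 3:** Consider CPRP under (A1) and (A2).

(a) Suppose (A3) holds with $\mathcal A_0$ equal to the set of setup arcs. Then there is an algorithm that returns an optimal plan with probability one and has expected running time $O(T^{15}\phi^3)$. The same holds for any $\mathcal A_0$ satisfying (A3) if all $g_a$ are linear and $K_a=0$ outside $\mathcal A_0$.

(b) Without (A3), and for any $\varepsilon\in(0,1]$, there is an algorithm that returns a feasible plan whose cost is, with probability one, at most the optimum plus $\varepsilon$. Its expected running time is $O(T^{13}\phi^2/\varepsilon)$.

**PROOF:** For (a), proceed as follows.

1. For $j=1,\dots,5T$, perform the test at precision $2^{-j}$, stopping at the first success.
2. After a success, let $Z$ be the set of open arcs and apply Proposition 6. In the linear case, instead solve the linear minimum-cost flow problem on $Z\cup(\mathcal A\setminus\mathcal A_0)$ by a strongly polynomial method [14].
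3. If no test succeeds, enumerate the fewer than $2^{5T}$ arc sets and return the cheapest feasible flow supported on a forest.

The output is optimal for every generic $b$, by Theorem 2 and Propositions 2 and 6. In the linear case, the flow found in step 2 has neither a higher variable cost nor a higher setup cost than an optimal extreme plan.

Test $j$ makes $O(T)$ calls to Proposition 5 and takes $O(T^72^j)$ time. For $j\ge2$ it is performed only if test $j-1$ fails, which has probability $O(T^7\phi^32^{-j})$. Each test therefore contributes $O(T^{14}\phi^3)$ to the expected time. Step 3 takes $O(T2^{5T})$ time and is reached with probability $O(T^7\phi^32^{-5T})$. Adding these contributions proves (a).

For (b), use the same precisions, but compute $\ell$ and $r$ for the family of all admissible trees. Stop when $r-\ell\le\varepsilon$ and $V_{\mathcal F}(\hat b,\delta)<M$. For generic $b$ the first condition implies the second, since CPRP is always feasible and its optimum is at most $3n^2$. Return $f^F(b)$ for a tree $F$ attaining $V_{\mathcal F}(\hat b,\delta)$. This flow is nonnegative and costs at most $r\le\ell+\varepsilon$, so (10) gives the guarantee. If no round stops, use step 3.

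Round $j$ takes $O(T^62^j)$ time. By (11) and Markov's inequality, it fails to stop with probability $O(T^6\phi^22^{-j}/\varepsilon)$. The same summation proves (b). □

### 5.4. Data of Finite Length

Rounded random data can be nongeneric. With enough digits, genericity can be certified by lattice reduction, following Frieze's analysis of the Lagarias–Odlyzko subset-sum algorithm [9].

**COROLLARY 1:** In the setting of Theorem 3(a), suppose the $g_a$ take rational values at rational arguments and can be evaluated in polynomial time. Round $(b,K)$ down to $Q\ge13T^2+\log_2\phi$ binary places, obtaining $(b',K')$. There is an algorithm that solves every such rounded instance exactly. Its expected number of bit operations is polynomial in $T$, $\phi$, $Q$, and the size of the description of the $g_a$.

**PROOF:** Since $Q\ge5T$, the vectors $\hat b$ used by the tests are unchanged. The bounds $\ell$ and $r$ also enclose $V_{\mathcal F}(b',0)$. Theorem 1 applies with $K'$ in place of $K$. Rounding $K_a$ lengthens the undecided interval by at most $2^{-Q}\le h$. The time analysis therefore stands, and the output is optimal whenever $b'$ is generic.

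To certify genericity, apply the polynomial-time algorithm of [12] to the lattice generated by the vectors $(e_i,2^{Q+2n}b'_i)$. It gives a basis $w_1,\dots,w_n$ whose Gram–Schmidt vectors satisfy $\|w_i\|\le2^{(k-1)/2}\|w_k^*\|$ for $i\le k$.

Let $k$ be the last index with $\|w_k^*\|\le\sqrt n$, or zero if there is none. Every lattice vector of length at most $\sqrt n$ lies in the span of $w_1,\dots,w_k$. A node set of total supply zero gives such a vector. So if $w_1,\dots,w_k$ all vanish at the noisy nodes, then $b'$ is generic. If they do not, use the enumeration in step 3, which is correct for all data.

The vectors $w_1,\dots,w_k$ have length at most $2^n$. Their last coordinates are multiples of $2^{2n}$ and hence vanish. They are therefore integer relations among the $b'_i$ with coefficients at most $2^n$ in absolute value. There are at most $2^{n(n+2)}$ such coefficient vectors. By (A2), one that is nonzero at a noisy node is a relation with probability at most $\phi2^{-Q}$. The certificate thus fails with probability at most $2^{4T^2+4T}\phi2^{-Q}\le2^{-5T}$, which pays for the enumeration. □

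## 6. OTHER NETWORKS

Models with a fixed number of stocking points, such as several grades of returns or several distribution echelons, have time-expanded networks of bounded treewidth. Theorems 1 and 2 apply to them unchanged. The recursion is no longer nearly linear, so we obtain a bound with high probability rather than in expectation.

**THEOREM 4:** Assume (A1)–(A3), and suppose a tree decomposition of width $w$ is given for the network with $O$ deleted. Suppose also that either $\mathcal A_0=\mathcal A$, or all $g_a$ are linear and $K_a=0$ outside $\mathcal A_0$. For $p\in(0,1/2)$, there is an algorithm with running time $(mn\phi/p)^{O(w+1)}$ that reports failure with probability at most $p$. For generic $b$, it otherwise returns an optimal flow or correctly reports infeasibility.

**PROOF:** Check feasibility by a maximum-flow computation. Perform the test with $h$ a sufficiently small power of two of order $p/(mn^6\phi^3)$. The Appendix computes the required values within the stated time, and Theorem 2 bounds the failure probability. If $\mathcal A_0=\mathcal A$, the open arcs form the optimal tree. In the linear case, finish as in Theorem 3. □

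The linear case also allows a fixed capacity $c\in[1/\phi,1]$ on any arc $(i,j)$ whose tail is a terminal. Replace the arc by a new source $k$ of supply $c$, an arc $(k,j)$ with the original cost, and a free arc $(k,i)$. Subtract $c$ from $b_i$ if $i\ne O$. The width remains at most $\max\{w,2\}$. Dividing quantities and costs by $m+1$ restores (A1)–(A3), with $(m+1)^2\phi$ in place of $\phi$.

## 7. CONCLUDING REMARKS

For concave costs of bounded slope beyond the setup charge, small continuous perturbations of demands and setup costs make CPRP exactly solvable in expected polynomial time, provided no unperturbed return is positive but tiny. In this model there is no need to restrict the flow patterns of [23]. The underlying stability theorem holds on every network and for every family of admissible trees.

Several cases remain outside our results. Costs with infinite slope at zero, such as the square root, violate (A1). Returns that are an exact function of past demand can violate (A2), as do perturbations confined to a coarse integer grid. We also do not know whether Theorem 4 has a version with polynomial expected running time.

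## APPENDIX: THE CALCULATION OF $V_{\mathcal F}(\hat b,\lambda)$ FOR BOUNDED TREEWIDTH

We use the standard connectivity recursion on a nice tree decomposition [8, Chapter 7]. Add $O$ to every bag, let the root bag be $\{O\}$, and introduce each arc exactly once.

A partial solution is a forest with a flow in $h\mathbb Z\cap[\max\{\lambda,-n\},n]$ on each selected arc. Its state records the partition of the bag into connected classes. For each bag node other than $O$, it also records the net outflow and two bits, which indicate whether an entering arc and a leaving arc have been selected. We keep the least cost for each state.

- A newly introduced node forms its own class, with zero outflow and neither bit set.
- A newly introduced arc is either omitted or selected with an allowed flow $s$, at cost $K_a+g_a(s)$. It may be selected only if its ends lie in different classes. A requirement to contain or avoid the arc is enforced here.
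- At a join, costs and outflows are added and bits are combined by disjunction. The partitions are merged, provided that no cycle results.
- A node $i$ may be forgotten only if its outflow is $\hat b_i$. A transit node must have both bits set or neither. Every node except an unused transit node must share its class with another bag node.

The solutions that reach the root are exactly the trees counted in (3), together with their flows. Each outflow is a multiple of $h$ of magnitude at most $n^2$. There are therefore $((w+2)n/h)^{O(w+1)}$ states per bag, and the running time is polynomial in this number and in the size of the network.
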